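\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,csquotes}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the best approximation of dropout noise injection at every order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Taylor expansion of the dropout regulariser for logistic regression is known to diverge in general. This paper determines how much its terms nevertheless reveal. If the noised logit has variance at most $\sigma^2$, the best approximation computable from the first $k$ moments has worst-case error $\exp(-\Theta(k^{3/4}/\sqrt{\sigma}))$ as $k\to\infty$, uniformly in the number of features. An explicit formula attains this rate for every rational dropout probability, with no constraint on the weights, and no polynomial approximation of the log partition function attains it. We also give the exact convergence criterion for the expansion itself, correcting the bound $2\pi$ stated by Schluter (2019). The rate and the criterion both extend to softmax prediction layers.
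\end{abstract}

\section{Introduction}
\citet{wager_etal2013} related dropout in logistic regression to an adaptive $L_2$ penalty. They expanded the dropout regulariser in the moments of the noise and kept the second order term. \citet{schluter2019} objected that this expansion diverges. The main theorem of that paper states that it converges if and only if $|\tilde{\mathbf x}\cdot\pmb\beta-\mathbf x\cdot\pmb\beta|<2\pi$, and the paper concludes that the second order cut-off is unjustified. The divergence is real, but the constant is incorrect. For a single perturbation of a logit $z$, the radius of convergence is $\sqrt{z^2+\pi^2}$ \citep{sao2026,wang_du2026}.

These results concern only one use of the terms of the expansion, which is to add them up. They leave open whether a better use of the same terms recovers the regulariser, and how much error is unavoidable at a given order. We answer both questions.

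\paragraph{Our main result.} Let $z=\mathbf x\cdot\pmb\beta$ be the logit, and let $\Delta=\tilde{\mathbf x}\cdot\pmb\beta-z$ be its perturbation under dropout. An \emph{order-$k$ approximation} is any function of $z$ and the first $k$ moments of $\Delta$. For a fixed rational dropout probability, we prove the following.
\begin{displayquote}
Let $k\ge2$ and $\sigma\ge k^{-1/2}$. Over all models with $\Var\Delta\le\sigma^2$, in any dimension, the least worst-case error $\mathcal E_k(\sigma)$ of an order-$k$ approximation to the dropout regulariser satisfies
\begin{equation}\label{eq:main}
\frac{c\,\sigma}{k^{3}}\exp\Big(-C\frac{k^{3/4}}{\sqrt\sigma}\Big)\le\mathcal E_k(\sigma)\le\frac{C\sigma}{k^{3/2}}\exp\Big(-c\frac{k^{3/4}}{\sqrt\sigma}\Big),
\end{equation}
where $c,C>0$ depend only on the dropout probability. In particular,
\begin{enumerate}
\item the divergent expansion can be replaced by approximations that use the same moments and converge for all weights, at a dimension-free rate, and
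\item at any fixed order, every approximation has worst-case error at least proportional to $\sigma$ as $\sigma\to\infty$.
\end{enumerate}
\end{displayquote}
We also show that polynomial approximations of the log partition function cannot beat the exponent $k^{2/3}$, determine exactly when the Taylor series converges, and treat softmax layers.

\paragraph{Organisation of this paper.} Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:context} discusses earlier work. Section~\ref{sec:approx} constructs our order-$k$ approximation and proves the estimate behind it. Section~\ref{sec:main} proves the convergence criterion and the main result.

\section{Preliminaries}\label{sec:prelim}
Logistic regression has log partition function $A(z)=\log(1+e^z)$. Its loss on features $\mathbf x\in\R^d$ with a label in $\{0,1\}$ is $A(z)$ minus the label times $z$, where $z=\mathbf x\cdot\pmb\beta$. Fix a dropout probability $\delta\in(0,1)$ and put $p=1-\delta$. Throughout, $k\ge2$, and $c,C$ are positive constants that depend only on $\delta$ and may change between occurrences.

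\paragraph{The noised logit.} Dropout replaces $x_j$ by $\tilde x_j=x_jB_j/p$, where the $B_j$ are independent Bernoulli$(p)$ variables. With $a_j=x_j\beta_j/p$,
\[
\Delta=\Delta_a=\sum_{j=1}^d a_j(B_j-p).
\]
Write $\mu_m=\E\Delta^m$, $s_m=\sum_ja_j^m$ and $s=\|a\|_2$, so that $\mu_2=p\delta s^2$. Hoeffding's lemma gives $\E e^{u\Delta}\le e^{u^2s^2/8}$ for real $u$. The characteristic function of $\Delta$ is
\[
\phi(t)=\phi_a(t)=\prod_j\chi(ta_j),\qquad \chi(\theta)=e^{-ip\theta}(\delta+pe^{i\theta}),
\]
and for real $\theta$,
\begin{equation}\label{eq:modulus}
|\chi(\theta)|^2=1-4p\delta\,y(\theta),\qquad y(\theta):=\sin^2(\theta/2).
\end{equation}

\paragraph{Regular dropout probabilities.} For $m\ge2$, the $m$-th cumulant of $\Delta$ is $\kappa_ms_m$, where $\kappa_m=A^{(m)}(\log(p/\delta))$ is the $m$-th cumulant of $B_j$. Call $\delta$ \emph{regular} if $\delta=1/2$ or if $\kappa_m\neq0$ for all $m\ge2$. By induction,
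\begin{equation}\label{eq:euler}
A^{(m)}(\log w)=\frac{wE_m(w)}{(1+w)^m},\qquad E_2=1,\quad E_{m+1}=(1+w)(wE_m)'-mwE_m.
\end{equation}
Here $E_m$ is an integer polynomial of degree $m-2$, with constant term $1$ and leading coefficient $\pm1$. Its only possible positive rational root is $1$. Hence every rational $\delta$ is regular, and at most countably many $\delta$ are not.

For regular $\delta\ne1/2$, the moments $\mu_2,\dots,\mu_k$ therefore determine $s_2,\dots,s_k$. For $\delta=1/2$, the even cumulants $\kappa_m$ are non-zero, because the odd Taylor coefficients of $\tanh$ are. In that case the moments determine the power sums of orders $2,\dots,k$ of the doubled vector $(a,-a)$.

\paragraph{A note on softmax layers.} With $q$ classes, the logits are $z_l=\mathbf x\cdot\pmb\beta_l$ and the log partition function is $A(\mathbf z)=\log\sum_le^{z_l}$. The input $\mathbf x$ may be the last hidden layer of any network. We allow either one mask shared by all classes or, as in \citet{schluter2019}, an independent mask for each class. In both cases $\Delta\in\R^q$, and every projection $\mathbf t\cdot\Delta$ has the form $\Delta_a$. We are in the logistic case unless we say otherwise.

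\section{Noise regularisation and its expansions}\label{sec:context}
\citet{bishop95} used a second order expansion to express training with small noise as Tikhonov regularisation. \citet{wager_etal2013} observed that the expected loss under dropout exceeds the un-noised loss by
\[
R=\E A(z+\Delta)-A(z).
\]
They studied the case $k=2$ of the Taylor approximations
\begin{equation}\label{eq:taylor}
R_k=\sum_{m=2}^k\frac{A^{(m)}(z)}{m!}\,\mu_m .
\end{equation}
\citet{helmbold2015} showed that $R$ and $R_2$ behave differently for large weights, and \citet{schluter2019} studied the limit $k\to\infty$. In work on step sizes, \citet{sao2026} identified the radius of convergence of $u\mapsto A(\mathbf z+u\mathbf v)$ as the distance to the nearest complex zero of the partition function, and computed it for two classes. \citet[Appendix~A.1]{wang_du2026} note the same binary radius for a dropout mask. They replace $\Delta$ by a Gaussian of equal variance, following \citet{wang_manning2013}. That replacement is an order-$2$ approximation in our sense.

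By \eqref{eq:euler}, none of the derivatives in \eqref{eq:taylor} vanishes unless $e^z$ is algebraic. So, outside a countable set of logits, the order-$k$ approximations are exactly the functions of $z$ and $R_2,\dots,R_k$. This covers every way of resumming these partial sums, Pad\'e approximants for example. We define
\[
\mathcal E_k(\sigma)=\inf_F\ \sup_{d,\mathbf x,\pmb\beta:\ \mu_2\le\sigma^2}|R-F(z,\mu_2,\dots,\mu_k)|.
\]

\paragraph{A Fourier description.} The function $A''$ is the logistic density, whose characteristic function is $\pi t/\sinh\pi t$. Put $\ell(\theta)=e^{i\theta}-1-i\theta$. Integrating the inversion formula twice gives
\[
A(z+u)-A(z)-uA'(z)=-\int_\R\frac{\ell(tu)}{2t\sinh\pi t}\,e^{itz}\,dt .
\]
Taking expectations, we have for every real $z$
\begin{equation}\label{eq:fourier}
\E A(z+\Delta)-A(z)=\int_\R\frac{1-\phi(t)}{2t\sinh\pi t}\,e^{itz}\,dt .
\end{equation}
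The usual moment-matching argument for sub-Gaussian variables controls $\phi(t)$ up to frequencies of order $\sqrt k/\sigma$. We will see that for dropout the correct range is $k^{3/2}/\sigma$.

\paragraph{Sources of the methods.} Equal-weight exponential sums whose complex nodes have prescribed power sums are studied by \citet{chunaev2019}, following work of Danchenko. We use such nodes in Lemma~\ref{lem:nodes}. The expansion in Lemma~\ref{lem:factor} is, for $\delta\neq1/2$, the classical Poisson--Charlier expansion; see \citet{zacharovas2010}. The principle that a product of characteristic functions is either small or governed by a few power sums is used by \citet{dks2016}. Related moment-matching results for unweighted Bernoulli sums are due to \citet{roos2000} and \citet{daskalakis2015}. Our lower bound starts from the classical device of changing the constant term of a Chebyshev polynomial to obtain two sets with equal power sums.

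\section{Convergent $k$-th order approximations}\label{sec:approx}
In this section $\delta$ is regular. We approximate $\phi$ from the moments and substitute the result into \eqref{eq:fourier}. For a real vector $a$, let
\[
P(u)=\prod_j(1-a_ju)e^{a_ju}.
\]
Near $0$ this equals $\exp(-\sum_{m\ge2}s_mu^m/m)$. So its Taylor polynomial $P_k$ of order $k$ depends only on $s_2,\dots,s_k$. Write $P_k(u)=\prod_{j=1}^k(1-\alpha_ju)$, and call the complex numbers $\alpha_1,\dots,\alpha_k$ the \emph{nodes} of $a$. They are closed under conjugation, and some may be zero.

\begin{lemma}\label{lem:nodes}
For real $t$ with $\|a\|_2|t|\le k^{3/2}/16$,
\[
\Big|\sum_{j=1}^k\ell(t\alpha_j)-\sum_{j=1}^d\ell(ta_j)\Big|\le Ce^{-k/2}.
\]
\end{lemma}
\begin{proof}
By scaling, assume $\|a\|_2=1$. Since $|1-w|^2\le\exp(-2\re w+|w|^2)$, we have $|P(u)|\le e^{|u|^2/2}$. Cauchy's estimate on $|u|=\sqrt k$ gives
\[
|P(u)-P_k(u)|\le\tfrac13e^{k/2}4^{-k}\qquad(|u|\le\sqrt k/4).
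\]
Let $\eta=4/\sqrt k$, and let $\Omega$ be the set of points at distance at least $\eta$ from $[-1,1]$. For $w\in\Omega$,
\[
(1-a_j/w)e^{a_j/w}=\exp\Big(-\int_0^{a_j}\frac{x\,dx}{w(w-x)}\Big),
\]
and the integral has modulus at most $a_j^2/(2\eta^2)$. Thus $|P(1/w)|\ge e^{-k/32}$. Since also $|1/w|\le\sqrt k/4$,
\[
\Big|\frac{P_k(1/w)}{P(1/w)}-1\Big|\le\tfrac13e^{-0.85k}\qquad(w\in\Omega).
\]
Hence no node lies in $\Omega$. The principal logarithm $G(w)$ of this ratio is holomorphic near $\Omega$ and satisfies $|G|\le e^{-0.85k}$ on $\Omega$. Its derivative is
\[
G'(w)=\sum_j\frac1{w-\alpha_j}-\sum_j\frac1{w-a_j}+\frac{d-k}{w}+\frac{s_1}{w^2}.
\]
As $\ell$ has a double zero at $0$, the residue theorem shows that the difference to be bounded is
\[
\frac1{2\pi i}\oint\ell(tw)G'(w)\,dw=-\frac t{2\pi}\oint(e^{itw}-1)G(w)\,dw,
\]
taken anticlockwise along $\partial\Omega$. This contour has bounded length, and $|t\im w|\le k/4$ on it. The difference is therefore at most $Ck^{3/2}e^{-0.6k}\le Ce^{-k/2}$ in modulus.
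\end{proof}

Lemma~\ref{lem:nodes} handles sums over the features. The next lemma lets us pass to the product $\phi$.

\begin{lemma}\label{lem:factor}
There are a constant $K=K(\delta)\ge1$, functions $g_0,g_1,\dots$, and a function $h(\zeta,\theta)$ entire in $\zeta$, such that for real $\theta$:
\begin{enumerate}
\item[(a)] $\chi(\theta)=e^{g_0(\theta)}h(1,\theta)$, and $h(\zeta,\theta)=\exp\sum_{r\ge1}\zeta^rg_r(\theta)$ for small $\zeta$;
\item[(b)] $|e^{g_0(\theta)}h(\zeta,\theta)|\le e^{Ky(\theta)}$ for $|\zeta|\le e$;
\item[(c)] $g_r(\theta)=\sum_{|m|\le3\max(r,1)}\gamma_{rm}\,\ell(m\theta/2)$, with $\sum_m|\gamma_{rm}|\le K^{r+1}$.
\end{enumerate}
If $\delta=1/2$, every $g_r$ is even.
\end{lemma}
\begin{proof}
We specify $g_0$ and $h$, and define the other $g_r$ by (a). If $\delta\ne1/2$, put
\[
v=p(e^{i\theta}-1),\qquad g_0=p\,\ell(\theta),\qquad h=(1+\zeta v)e^{-\zeta v}.
\]
Then (a) holds, with $g_1=0$ and $g_r=-(-v)^r/r$ for $r\ge2$.

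If $\delta=1/2$, then $\chi=\cos(\theta/2)$. Put
\[
g_0=\frac{i\pi}2(1-\chi),\qquad h=w\sin\frac{\pi w}2-i\chi\cos\frac{\pi w}2,\qquad w^2=1-\zeta y .
\]
At $\zeta=1$ we may take $w=\chi$, which gives $h=\chi e^{-g_0}$, as required. Since $h$ is even in $w$, it equals $1+f_1(\zeta y)+\chi f_2(\zeta y)$ for fixed entire functions $f_1,f_2$ vanishing at $0$. So for $r\ge1$, $g_r$ is $y^r$ times a polynomial in $\chi$ of degree at most $r$. In particular it is even.

In both cases $\re g_0\le0$, and $|h-1|\le C|\zeta|y$ for $|\zeta|\le e$. This proves (b). It also gives $|h-1|\le1/2$ for $|\zeta|\le c$, so $|g_r|\le C^r$ for $r\ge1$ by Cauchy's estimate. Each such $g_r$ is a trigonometric polynomial $\sum_{|m|\le3r}\gamma_{rm}e^{im\theta/2}$, and hence $|\gamma_{rm}|\le C^r$. Since $g_r(0)=g_r'(0)=0$, we may replace $e^{im\theta/2}$ by $\ell(m\theta/2)$. This proves (c) for $r\ge1$, and (c) is immediate for $r=0$.
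\end{proof}

\paragraph{The approximation.} For an entire function $g$, write $\Sigma_t[g]=\sum_jg(ta_j)$, and define
\[
\widehat\Sigma_t[g]=\begin{cases}\sum_jg(t\alpha_j),&\delta\ne1/2,\text{ with the nodes of }a,\\[2pt]
\frac12\sum_jg(t\alpha_j),&\delta=1/2,\text{ with the nodes of }(a,-a).\end{cases}
\]
If $s|t|\le1$, let $\widehat\phi_k(t)=\sum_{m=0}^k(it)^m\mu_m/m!$. If $s|t|>1$, put
\[
\epsilon=\frac1{2K+4},\qquad n=\Big\lfloor\min\Big(\epsilon k,\frac{k^{3/2}}{48s|t|}\Big)\Big\rfloor,
\]
and, writing $[\zeta^m]$ for the coefficient of $\zeta^m$, let
\begin{equation}\label{eq:phihat}
\widehat\phi_k(t)=\begin{cases}0,&\text{if }n=0\text{ or }\widehat\Sigma_t[y]>\epsilon n,\\[2pt]
\displaystyle\sum_{m=0}^n[\zeta^m]\exp\Big(\sum_{r=0}^n\zeta^r\,\widehat\Sigma_t[g_r]\Big),&\text{otherwise.}\end{cases}
\end{equation}
Note that $\widehat\Sigma_t[y]$ is real. By Section~\ref{sec:prelim}, $\widehat\phi_k$ depends only on $\mu_2,\dots,\mu_k$. Our order-$k$ approximation is
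\begin{equation}\label{eq:Rhat}
\widehat R_k=\re\int_\R\frac{1-\widehat\phi_k(t)}{2t\sinh\pi t}\,e^{itz}\,dt .
\end{equation}

\begin{theorem}\label{th:cf}
For every $d$, every $a\in\R^d$ and every real $t$,
\[
|\phi(t)-\widehat\phi_k(t)|\le C\min(1,s^2t^2)\exp\Big(-c\min\Big(k,\frac{k^{3/2}}{s|t|}\Big)\Big).
\]
\end{theorem}
\begin{proof}
Both sides are zero if $st=0$. Suppose $0<s|t|\le1$. Hoeffding's lemma gives $|\phi|\le e^{1/2}$ on the complex circle of radius $2/s$. By Cauchy's estimate, the error is at most $e^{1/2}s^2t^22^{-k}$.

For $s|t|>1$, it suffices to bound the error by $Ce^{-cn}$. This is trivial for $n=0$, so let $n\ge1$. Then $|mt/2|\le k^{3/2}/(32s)$ whenever $|m|\le3n$. At these frequencies Lemma~\ref{lem:nodes} applies to $a$, and also to $(a,-a)$. Put $V=\Sigma_t[y]$. Lemma~\ref{lem:factor}(c) and the identity $y(\theta)=-(\ell(\theta)+\ell(-\theta))/4$ give
\begin{equation}\label{eq:close}
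|\widehat\Sigma_t[y]-V|\le C,\qquad|\widehat\Sigma_t[g_r]-\Sigma_t[g_r]|\le CK^{r}e^{-k/2}\quad(0\le r\le n).
\end{equation}
For $\delta=1/2$, this uses the evenness of $y$ and the $g_r$.

If $\widehat\Sigma_t[y]>\epsilon n$, then $\widehat\phi_k(t)=0$, while \eqref{eq:modulus} gives $|\phi(t)|\le e^{-2p\delta V}\le Ce^{-cn}$.

Otherwise $V\le\epsilon n+C$. Consider the entire functions
\[
\Phi(\zeta)=\prod_je^{g_0(ta_j)}h(\zeta,ta_j),\qquad\Theta(\zeta)=\sum_{r=0}^n\zeta^r\big(\widehat\Sigma_t[g_r]-\Sigma_t[g_r]\big).
\]
On $|\zeta|=e$, Lemma~\ref{lem:factor}(b) and \eqref{eq:close} give
\[
|\Phi|\le e^{KV}\le Ce^{n/2},\qquad|\Theta|\le C(eK)^ne^{-k/2}\le Ce^{-n},
\]
because $\epsilon K\le1/2$ and $n(2+\log K)\le k/2$. By Lemma~\ref{lem:factor}(a), $\Phi(1)=\phi(t)$, and the exponential in \eqref{eq:phihat} agrees with $\Phi e^\Theta$ up to order $n$. Hence
\[
\widehat\phi_k(t)-\phi(t)=\sum_{m\le n}[\zeta^m]\,\Phi(e^\Theta-1)-\sum_{m>n}[\zeta^m]\,\Phi .
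\]
Cauchy's estimate on $|\zeta|=e$ bounds each of the two sums by $Ce^{-n/2}$.
\end{proof}

\section{The appropriateness of $k$-th order approximations}\label{sec:main}
\paragraph{The Taylor expansion.} We first settle the convergence of \eqref{eq:taylor}, for softmax layers and whole datasets. The radius for one perturbation is due to \citet{sao2026}. What remains is to exclude cancellation between masks and examples, and to decide the boundary case.

For a finite dataset, let $\mathcal R(u)$ be the sum over the examples of $\E[A(\mathbf z+u\Delta)-A(\mathbf z)]$. Write $\sum_{m\ge2}r_mu^m$ for its Taylor series, so that $R=\mathcal R(1)$ and $R_k=\sum_{m=2}^kr_m$. Let $\rho\in(0,\infty]$ be the least modulus of a complex zero of any of the functions $Z_\omega(u)=\sum_le^{z_l+u\Delta_l}$, where $\omega$ ranges over pairs of an example and a mask.

\begin{theorem}\label{th:taylor}
If $\rho\ge1$, then $R_k\to R$. If $\rho<1$, then $R_k$ is unbounded. In both cases $\limsup_k|R_k-R|^{1/k}=1/\rho$. For logistic regression, the series converges if and only if every example satisfies
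\begin{equation}\label{eq:criterion}
\max\Big(z_++\frac\delta p\,z_-,\ z_-+\frac\delta p\,z_+\Big)\le\sqrt{z^2+\pi^2},\qquad z_\pm:=\sum_j\max(\pm x_j\beta_j,0).
\end{equation}
For $\delta=1/2$, this condition is $z_+z_-\le\pi^2/4$.
\end{theorem}
\begin{proof}
If $\rho=\infty$, then $\mathcal R$ is entire and the first three claims are clear. Otherwise, note that $\mathcal R'$ is a combination of the functions $Z_\omega'/Z_\omega$ with positive coefficients. So every zero of any $Z_\omega$ is a simple pole of $\mathcal R'$ with positive residue. Let $u_1,\dots,u_N$ be the distinct poles of modulus $\rho$, with residues $\theta_j>0$. Subtracting their principal parts gives, for some $\rho'>\rho$,
\[
r_m=-\frac1m\sum_j\theta_ju_j^{-m}+O\big((\rho')^{-m}\big).
\]
The Ces\`aro means of $|\sum_j\theta_j(\rho/u_j)^m|^2$ tend to $\sum_j\theta_j^2>0$. Hence $0<\limsup_m m\rho^m|r_m|<\infty$.

For $\rho<1$ the terms are therefore unbounded, and for $\rho>1$ the series converges to $\mathcal R(1)$. For $\rho=1$, no $u_j$ equals $1$, since $Z_\omega>0$ on $\R$. The series then converges by Dirichlet's test, and its sum is $\mathcal R(1)$ by Abel's theorem. The upper bound on the rate follows by summing the bounds on $r_m$. The lower bound follows from $|r_k|\le|R_k-R|+|R_{k-1}-R|$.

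For logistic regression, the zeros are $(-z+(2m+1)\pi i)/\Delta$ with $m\in\Z$, for the masks with $\Delta\neq0$. The left side of \eqref{eq:criterion} is the maximum of $|\Delta|$ over masks. For $\delta=1/2$ it equals $z_++z_-$, while $z=z_+-z_-$.
\end{proof}

The condition $|\Delta|<2\pi$ of \citet{schluter2019} is thus neither sufficient nor necessary. At $\delta=1/2$, the contributions $(x_j\beta_j)=(2,-2)$ give divergence with $|\Delta|\le4$. A single contribution $10$ gives convergence with $|\Delta|=10$. Small variance does not ensure convergence either: for any $\delta$, $N$ contributions $4/N$ together with $N$ contributions $-4/N$ give divergence with variance $O(1/N)$.

\paragraph{The best approximation.} We now return to a single logistic example and state the main result.

\begin{theorem}\label{th:main}
Let $k\ge2$ and $\sigma\ge k^{-1/2}$. The lower bound in \eqref{eq:main} holds for every $\delta\in(0,1)$. The upper bound holds for every regular $\delta$, and $\widehat R_k$ attains it.
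\end{theorem}

In particular, $\widehat R_k\to R$ for all $\mathbf x$ and $\pmb\beta$. For the lower bound we need two vectors with equal power sums whose characteristic functions differ. We place their entries near the integers, so that the characteristic functions do not become too small at frequency $2\pi$.

\begin{lemma}\label{lem:pair}
There is $n_0=n_0(\delta)\geq 1$ with the following property. For all integers $n\ge n_0$ and $M\ge1$, with $d=n(2M+2)$, there are $a,b\in[-M-1,M+1]^d$ whose power sums of orders $1,\dots,d-1$ agree and which satisfy
\[
|\phi_a(2\pi)-\phi_b(2\pi)|\ge e^{-Cn}.
\]
\end{lemma}
\begin{proof}
\emph{The vectors.} Let
\[
S(w)=\pi w\prod_{m=1}^M\Big(1-\frac{w^2}{m^2}\Big),\qquad Q(w)=\lambda\big(w-\tfrac14\big)S(w),
\]
where $\lambda\ge64$ will depend only on $\delta$. Euler's product gives $|S(w)|\ge|\sin\pi w|$ for real $|w|<M+1$. Put $\epsilon_m=1/(16(1+|m|))$, and consider the $2M+2$ disjoint intervals
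\[
I_m=[m-\epsilon_m,m+\epsilon_m]\quad(|m|\le M),\qquad I_*=[\tfrac3{16},\tfrac5{16}].
\]
Each contains exactly one root of $Q$, which is simple. At the endpoints of $I_m$ we have $|\sin\pi w|\ge2\epsilon_m$ and $|w-\frac14|\ge(1+|m|)/8$. At those of $I_*$ we have $|\sin\pi w|\ge\frac38$ and $|w-\frac14|=\frac1{16}$. So $|Q|\ge\lambda/64\ge1$ at every endpoint. Since $\deg Q=2M+2$, for each $v\in[-1,1]$ the polynomial $Q-v$ has one root in each interval and no others.

Let $T_n$ be the Chebyshev polynomial. Both $T_n$ and $T_n-1$ have all $n$ roots in $[-1,1]$. Let $a$ and $b$ list the roots of $T_n\circ Q$ and $T_n\circ Q-1$, with multiplicity. Each vector has $n$ entries in each interval. The two polynomials differ only in their constant term, so Newton's identities give the equality of power sums. By \eqref{eq:modulus}, $|\chi(2\pi w)|\ge|\cos\pi w|$ for real $w$. As $\sum_m\epsilon_m^2<\infty$, we obtain
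\begin{equation}\label{eq:phibig}
|\phi_a(2\pi)|\ge\Big(\cos\frac{5\pi}{16}\prod_{m\in\Z}\cos\pi\epsilon_m\Big)^n\ge e^{-Cn}.
\end{equation}

\emph{The ratio of the characteristic functions.} The zeros of $\chi(2\pi w)$ are simple and lie at
\[
w_\nu=\nu+\frac12+\frac{i}{2\pi}\log\frac p\delta,\qquad\nu\in\Z.
\]
Since $\chi(0)=1$ and $\chi'(0)=0$, Hadamard's factorisation reads $\chi(2\pi w)=\prod_\nu(1-w/w_\nu)e^{w/w_\nu}$. Using $\sum_ja_j=\sum_jb_j$, we get
\begin{equation}\label{eq:ratio}
\frac{\phi_b(2\pi)}{\phi_a(2\pi)}=\prod_\nu\prod_j\frac{w_\nu-b_j}{w_\nu-a_j}=\prod_\nu\Big(1-\frac1{W_\nu}\Big),\qquad W_\nu:=T_n(Q(w_\nu)).
\end{equation}

\emph{The factor $\nu=0$ dominates.} We have $S(w+1)/S(w)=(w+M+1)/(w-M)$, which has modulus at least $1$ for $\re w\ge-\frac12$. Also $|S(w_{-1-\nu})|=|S(w_\nu)|$. Hence $|S(w_\nu)|\ge|S(w_0)|$ for all $\nu$, and so
\[
|Q(w_\nu)|\ge\tau_\nu Y,\qquad Y:=|Q(w_0)|,\quad\tau_\nu:=\frac{|w_\nu-1/4|}{|w_0-1/4|}.
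\]
The numbers $\tau_\nu$ do not depend on $M$ or $\lambda$. They grow linearly in $|\nu|$, and $\tau_\nu\ge\tau_{-1}>1$ for $\nu\neq0$.

The value $S(w_0)$ is non-zero for each $M$ and tends to $\sin\pi w_0\ne0$ as $M\to\infty$. So $c\le|S(w_0)|\le C$. We can therefore fix $\lambda$ so that, for every $M$,
\[
3\le Y\le C,\qquad\frac{Y-1}{Y+1}\ge\tau_{-1}^{-1/2}.
\]
For $|v|\ge1$ we have $2^{n-1}(|v|-1)^n\le|T_n(v)|\le2^{n-1}(|v|+1)^n$. Consequently $2\le|W_0|\le e^{Cn}$, and $|W_\nu|\ge\tau_\nu^{n/2}|W_0|$ for $\nu\neq0$.

Choose $n_0$ with $\sum_{\nu\ne0}\tau_\nu^{-n_0/2}\le1/8$, and put $x=1/|W_0|\le1/2$. The product over $\nu\ne0$ in \eqref{eq:ratio} is within $e^{x/8}-1\le x/4$ of $1$. Thus
\[
\Big|\frac{\phi_b(2\pi)}{\phi_a(2\pi)}-1\Big|\ge x-\frac32\cdot\frac x4\ge e^{-Cn}.
\]
Together with \eqref{eq:phibig}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
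Put $\Lambda=k^{3/2}/\sigma$. The assumption on $\sigma$ says that $\sqrt\Lambda\le k$.

\emph{Upper bound.} We have $s\le C\sigma$, and $1/(t\sinh\pi t)\le Ct^{-2}e^{-t}$ for $t>0$. By \eqref{eq:fourier}, \eqref{eq:Rhat} and Theorem~\ref{th:cf},
\[
|R-\widehat R_k|\le Ce^{-ck}\int_0^\infty\frac{\min(1,\sigma^2t^2)}{t^2}\,dt+C\int_0^\infty e^{-t-c\Lambda/t}\,\frac{dt}{t^2}.
\]
The first integral equals $2\sigma$. Since $t+c\Lambda/(2t)\ge\sqrt{2c\Lambda}$, the second is at most $2e^{-\sqrt{2c\Lambda}}/(c\Lambda)$. As $\sqrt\Lambda\le k$, the total is at most $C\sigma k^{-3/2}e^{-c\sqrt\Lambda}$.

\emph{Lower bound.} Apply Lemma~\ref{lem:pair} with $n=n_0+\lceil\sqrt\Lambda\rceil$ and $M=\lceil k/n\rceil$. Then $d>k$. Since $n\le Ck$, both vectors have squared norm at most $2n(M+1)^3\le C_1^2k^3/n^2$, for some $C_1=C_1(\delta)$. Put $t=2\pi C_1\Lambda/n$, and multiply both vectors by $2\pi/t$, keeping their names. Their norms are now at most $\sigma$, so $\Delta_a$ and $\Delta_b$ have variance at most $\sigma^2/4$.

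The function $\psi=\phi_b-\phi_a$ is therefore $\sigma$-Lipschitz, with $\psi(0)=0$ and $|\psi(t)|\ge e^{-Cn}$. Let $\eta=|\psi(t)|/(2\sigma)\le t/2$. On $[t-\eta,t+\eta]$ we have $|\psi(u)-\psi(t)|\le|\psi(t)|/2$.

Set $D(z)=\E A(z+\Delta_a)-\E A(z+\Delta_b)$. Let $X$ have the Fej\'er distribution with characteristic function $(1-|u|/\eta)_+$. By \eqref{eq:fourier},
\[
\sup_z|D(z)|\ge|\E D(X)e^{-itX}|=\Big|\int_{t-\eta}^{t+\eta}\frac{\psi(u)}{2u\sinh\pi u}\Big(1-\frac{|u-t|}\eta\Big)du\Big|\ge\frac{|\psi(t)|^2}{16\,\sigma\,t\sinh\pi t}.
\]
For the last step, project the integrand onto the direction of $\psi(t)$, where it is non-negative, and keep only $u\le t$. Now $t\le C\min(\Lambda,\sqrt\Lambda)$, so $t\sinh\pi t\le\pi t^2e^{\pi t}\le C\Lambda^2e^{C\sqrt\Lambda}$. Hence
\[
\sup_z|D(z)|\ge c\,\sigma k^{-3}e^{-C\sqrt\Lambda}.
\]

It remains to realise a given $z$ as the logit. Append to both vectors $N$ entries equal to $(z/p-\sum_ja_j)/N$. Take $\mathbf x=(1,\dots,1)$, and let $\pmb\beta$ be $p$ times either extended vector. The two models have logit $z$ and equal cumulants up to order $k$, hence equal $\mu_2,\dots,\mu_k$. The new entries add variance $O(1/N)$, so $\mu_2\le\sigma^2$ for large $N$. Since $A$ is $1$-Lipschitz, the difference of the two regularisers tends to $D(z)$. Every order-$k$ approximation takes the same value on both models, so $\mathcal E_k(\sigma)\ge\frac12\sup_z|D(z)|$.
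\end{proof}

\paragraph{Polynomial approximations are slower.} The approximation $\widehat R_k$ is not linear in the moments, and this cannot be avoided. Replacing $A(z+\cdot)$ by any polynomial of degree $k$, or applying any linear summation method to $R_2,\dots,R_k$, gives an approximation of the form $\gamma_0(z)+\sum_{m=2}^k\gamma_m(z)\mu_m$. We let the coefficients depend on $k$ and $\sigma$ as well.

\begin{proposition}
Fix $\sigma>0$. There is a constant $C_\sigma$ such that, for all large $k$, every approximation of this form has worst-case error at least $\exp(-C_\sigma k^{2/3})$ over models with $\mu_2\le\sigma^2$.
\end{proposition}
\begin{proof}
Let $v=\sigma^2(1-\cos\theta)/2$. Take a vector $a$ with equally many positive and negative entries, all of the same size, and with $\mu_2=v$. Then $z=0$. As $d\to\infty$, the central limit theorem and Hoeffding's lemma show that $R$ and the moments tend to their values for a Gaussian of variance $v$. In this limit, the approximation is a trigonometric polynomial in $\theta$ of degree at most $k/2$.

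Let $N,N'$ be independent Poisson variables of mean $\lambda=\sigma^2t^2/8$. Then $e^{-vt^2/2}=\E e^{i\theta(N-N')}$. By \eqref{eq:fourier}, the $k$-th Fourier coefficient in $\theta$ of the limiting error has modulus
\[
\int_0^\infty\frac{\Pr(N-N'=k)}{t\sinh\pi t}\,dt ,
\]
and this is a lower bound on the worst-case error. For $t\in[k^{2/3},k^{2/3}+1]$, the mean $\lambda$ is of order $k^{4/3}$. Stirling's formula then gives, for large $k$,
\[
\Pr(N=\lfloor\lambda\rfloor+k)\Pr(N'=\lfloor\lambda\rfloor)\ge c\lambda^{-1}e^{-Ck^2/\lambda}.
\]
Integrating over this interval proves the claim.
\end{proof}

\paragraph{Softmax layers.} Define $\mathcal E_k^{(q)}(\sigma)$ like $\mathcal E_k(\sigma)$, for $q$ classes with $\max_l\Var\Delta_l\le\sigma^2$. The approximation may now use $\mathbf z$ and all mixed moments of $\Delta$ of order at most $k$.

\begin{theorem}
Let $\delta$ be regular. For every $q\ge2$ and $\sigma>0$, and all $k\ge k_0(\delta,q,\sigma)$,
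\[
\exp(-Ck^{3/4}/\sqrt\sigma)\le\mathcal E_k^{(q)}(\sigma)\le\exp(-ck^{3/4}/\sqrt\sigma).
\]
\end{theorem}
\begin{proof}
If $\pmb\beta_2=\dots=\pmb\beta_q=0$, the regulariser is the logistic one with the logit shifted by $-\log(q-1)$. The proof of Theorem~\ref{th:main} realises every logit, so it gives the lower bound.

For the upper bound, let $C'$ denote constants depending on $\delta,q,\sigma$, and put
\[
f(\mathbf u)=\big(A(\mathbf z+\mathbf u)-A(\mathbf z)\big)\prod_{l=1}^q\frac1{1+e^{-k}\cosh u_l}.
\]
Hoeffding's lemma gives
\[
|R-\E f(\Delta)|\le e^{-k}\,\E\Big[\|\Delta\|_\infty\sum_l\cosh\Delta_l\Big]\le C'e^{-k}.
\]
On the tube $\|\im\mathbf u\|_\infty\le1$ we have $\re e^{\pm u_l}\ge e^{\pm\re u_l}\cos1$. So $f$ is holomorphic near the tube, and on it
\[
|f(\mathbf u)|\le(\|\re\mathbf u\|_\infty+2)\prod_l\frac1{1+e^{-k}\cos(1)\cosh(\re u_l)}.
\]
Shifting each contour of integration by $\pm i$ shows that the Fourier transform satisfies $|\mathcal Ff(\mathbf t)|\le C'k^{q+1}e^{-\|\mathbf t\|_1}$, uniformly in $\mathbf z$. By inversion,
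\[
\E f(\Delta)=(2\pi)^{-q}\int_{\R^q}\mathcal Ff(\mathbf t)\,\E e^{i\mathbf t\cdot\Delta}\,d\mathbf t .
\]
The variable $\mathbf t\cdot\Delta$ has the form $\Delta_a$ and variance at most $\sigma^2\|\mathbf t\|_1^2$. Its first $k$ moments are determined by the mixed moments. Replace $\E e^{i\mathbf t\cdot\Delta}$ by the value $\widehat\phi_k(1)$ for this variable, and take the real part. By Theorem~\ref{th:cf}, with $\Lambda=k^{3/2}/\sigma$, the additional error is at most
\[
C'k^{q+1}\int_{\R^q}e^{-\|\mathbf t\|_1}\big(e^{-ck}+e^{-c\Lambda/\|\mathbf t\|_1}\big)\,d\mathbf t\le C'k^{q+1}\big(e^{-ck}+e^{-\sqrt{2c\Lambda}}\big).
\]
For large $k$, the prefactor is absorbed into the exponent.
\end{proof}

\section{Concluding remarks}
The first $k$ moments of the noise determine the dropout regulariser to within $\exp(-\Theta(k^{3/4}/\sqrt\sigma))$, whether or not the Taylor expansion converges, and in the worst case they determine it no better. Three questions remain open. We have not identified the constant in the exponent. The prefactors in \eqref{eq:main} differ, so for large $\sigma$ the order needed for a fixed accuracy is only located between multiples of $\sigma^{1/3}$ and $\sigma^{2/3}$. Finally, our lower bound ranges over all weight vectors, and the weights produced by training may be easier to handle.

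\end{document}
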